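\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Certifying Optimal Rule Lists from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of \citet{corels}: their algorithm CORELS returns a rule list of minimum regularized empirical risk and certifies that it has done so. The original analysis justifies the pruning bounds by separate arguments. We derive every bound that the search uses from one identity, by letting the continuation of a prefix repeat antecedents and carry arbitrary labels. The equivalent support, permutation, similar support, minimum support and accurate support bounds then become cases of a single inequality. One extremal argument shows that the bounds can be applied together. The proof covers every search policy and every regularization parameter $\lambda\ge0$, and it gives a certificate for interrupted executions.
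\end{abstract}

\section{Introduction}

A predictive model that informs decisions about people is easier to trust when it can be read in full. Rule lists \citep{rivest} are such models: they try a sequence of conditions in order and predict with the first one that holds (Figure~\ref{fig:list}). \citet{corels} introduced CORELS, a branch-and-bound algorithm that assembles rule lists from a given set of conditions and minimizes training error plus a penalty on length.

Their main result is that CORELS, although it discards most of the search space, ends with a provably optimal list. They present this result as a series of pruning theorems, among which they single out the equivalent support and equivalent points bounds. We prove both these theorems and the guarantee for the complete algorithm (Theorem~\ref{thm:main}).

Much of the work in the original proofs comes from two conventions. A rule list may not repeat an antecedent, and each label is fitted to the data that reach its rule. Under these conventions, the available continuations of a prefix, and the predictions they make, depend on the prefix. Comparing two prefixes therefore requires a correspondence between two different families of continuations.

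We drop both conventions for continuations, which changes no optimal value. Every prefix then has the same continuations, and each continuation has one fixed set of errors. The only effect of a prefix on its continuation is to hide the part of that set which the prefix captures. The bounds can be read off from this description.

\begin{figure}[t]
\centering
\begin{tabular}{ll}
prefix $u$ & \textbf{if} $p_1$ \textbf{then predict} $1$\\
 & \textbf{else if} $p_2$ \textbf{then predict} $0$\\ \hline
continuation $t$ & \textbf{else if} $p_3$ \textbf{then predict} $1$\\
 & \textbf{else if} $p_1$ \textbf{then predict} $0$\\
 & \textbf{else predict} $0$
\end{tabular}
\caption{A concatenation $ut$. The continuation is a classifier in its own right. It may reuse an antecedent of $u$, in which case the second occurrence captures nothing in $ut$.}
\label{fig:list}
\end{figure}

\section{Related Work}

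The algorithm and its bounds are due to \citet{corels}, who build on \citet{yang} and credit the minimum support bound to \citet{rudin}. \citet{hu} and \citet{lin} adapt the bounds individually to decision trees, and \citet{ferry} adapt CORELS to hybrid models. We are not aware of a later, shorter proof of the rule list result.

Two ideas that we use are known from optimal decision trees. The first is that the best completion of a partial model depends only on the data that reach it. This is Bellman's principle of optimality; it underlies the method of \citet{nijssen} and is explicit in \citet[\S4.1]{lin}. The second is that removing $k$ observations lowers the optimal number of errors by at most $k$. This is the similarity-based lower bound of \citet[\S4.4]{murtree}, and Theorem~\ref{thm:exchange} is its counterpart for rule lists. We claim neither idea. Our contribution is to reduce the analysis of CORELS to one identity. In particular, the support bounds need no argument of their own, since they are the similarity bound applied to a parent and its child.

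Pruning by dominance has a general theory \citep{kohler,ibaraki}, and it is well known that the compatibility of several dominance rules needs proof \citep{chu}. Our invariant, that the queue holds a prefix of an optimal solution until such a solution is found, follows the analysis of A$^*$ by \citet{hart}. We prove it directly. No result from any of these papers is used below.

\section{Bounds for Optimal Rule Lists}
\label{sec:bounds}

We first fix notation (\S\ref{sec:notation}) and the objective (\S\ref{sec:objective}). We then prove the identity (\S\ref{sec:framework}) and derive the bounds from it (\S\ref{sec:points}--\S\ref{sec:support}). Numbers that begin with A, such as Theorem~A15, refer to \citet{corels}.

\subsection{Notation}
\label{sec:notation}

The training data are $(x_n,y_n)$ for $n\in[N]=\{1,\dots,N\}$, with labels $y_n\in\{0,1\}$. We call the indices \emph{points} and write $\mu(X)=|X|/N$ for $X\subseteq[N]$. We are given a set of $M$ \emph{antecedents}, each a Boolean condition on $x_n$. A \emph{rule} is an antecedent together with a label.

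In a sequence of rules, a point is \emph{captured} by the first rule whose antecedent it satisfies, and it receives that rule's label. We use three kinds of sequences.
\begin{itemize}
\item A \emph{free list} $t$ is any finite sequence of rules, followed by any default label for the uncaptured points.
\item A \emph{prefix} $u$ is a sequence of rules with distinct antecedents, in which each rule has the majority label of the points it captures.
\item The \emph{rule list} $d(u)$ is the prefix $u$ followed by the majority label of the uncaptured points.
\end{itemize}
Ties, including those for empty sets, are broken in any fixed way. Prefixes and rule lists are the objects of \citet{corels}. Free lists occur only in the analysis.

Write $|u|$ and $|t|$ for the number of rules, not counting the default. Let $C(u)$ be the set of points captured by $u$, and let $E(u)\subseteq C(u)$ be those it mislabels. Let $E(t)$ be the set of points mislabeled when $t$ alone classifies all of $[N]$.

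Every initial segment of a prefix is a prefix. If a prefix $v$ extends $u$ by one rule, then $v$ is a \emph{child} of its \emph{parent} $u$. The \emph{support} of that rule is $c(v)=\mu(C(v)\setminus C(u))$. Its \emph{accurate support} $a(v)\le c(v)$ is the measure of the points that it captures and labels correctly.

\subsection{Objective Function}
\label{sec:objective}

Fix $\lambda\ge0$. The objective of a free list and the cost of a prefix are
\[
R(t)=\mu(E(t))+\lambda|t|,\qquad b(u)=\mu(E(u))+\lambda|u|.
\]
Let $R^*$ be the minimum of $R$ over rule lists. Let $\sigma(u)$ be the finite set of rule lists that start with $u$, and put
\[
V(u)=\min_{d\in\sigma(u)}R(d)\ \ge\ R^*.
\]
We call $u$ \emph{good} if $V(u)=R^*$, that is, if some optimal rule list starts with $u$. The empty prefix is good, and so is every initial segment of a good prefix.

Two points are \emph{equivalent} if they satisfy the same antecedents. For an equivalence class $e$, let $\theta(e)=\min_{q\in\{0,1\}}\mu(\{n\in e:y_n=q\})$. Define
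\[
b_0(u)=\sum_{e\,:\,e\cap C(u)=\emptyset}\theta(e),\qquad B(u)=b(u)+b_0(u).
\]

\subsection{Proof Framework}
\label{sec:framework}

Let $ut$ denote the free list formed by placing the prefix $u$ in front of the free list $t$.

\begin{lemma}[Concatenation]
\label{lem:concat}
For every prefix $u$ and every free list $t$,
\begin{equation}
V(u)\ \le\ R(ut)\ =\ b(u)+\lambda|t|+\mu\bigl(E(t)\setminus C(u)\bigr).
\label{eq:identity}
\end{equation}
Moreover, $V(u)$ is attained by a member of $\sigma(u)$ in which every rule after $u$ captures a point.
\end{lemma}

\begin{proof}
The equality holds because $ut$ predicts as $u$ does on $C(u)$ and as $t$ does elsewhere. For the inequality, delete the rules of $t$ that capture nothing in $ut$; this removes every repetition of an antecedent. Then reset the remaining labels of $t$, including the default, to the majority labels in the resulting list. Neither step increases $R$, and the result lies in $\sigma(u)$. Applying the same steps to a minimizer in $\sigma(u)$ gives the last claim.
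\end{proof}

We estimate the last term of \eqref{eq:identity} in two ways.
\begin{itemize}
\item It is at least $b_0(u)$. This gives the bounds that compare a prefix with the best list found so far (\S\ref{sec:points}, Theorem~\ref{thm:points}).
\item When the prefix changes, it grows by at most the measure of the newly uncaptured points. This gives the other bounds (\S\ref{sec:exchange}--\S\ref{sec:support}, Theorem~\ref{thm:exchange} and its corollaries).
\end{itemize}

\subsection{Equivalent Points Bound}
\label{sec:points}

\begin{theorem}[Equivalent points bound with lookahead]
\label{thm:points}
For every prefix $u$ and every free list $t$, we have $R(ut)\ge B(u)+\lambda|t|$.
\end{theorem}

\begin{proof}
The prediction of $t$ is constant on each class $e$, so $\mu(E(t)\cap e)\ge\theta(e)$. Sum over the classes disjoint from $C(u)$ and apply \eqref{eq:identity}.
\end{proof}

Every member of $\sigma(u)$ has the form $ut$, so $V(u)\ge B(u)\ge b(u)$. These are the equivalent points and hierarchical bounds (Theorems~A20 and~A1). Taking $|t|\ge1$ gives the lookahead bound (Lemma~A2), and taking $u$ empty gives Proposition~A19.

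\subsection{Exchange Bound}
\label{sec:exchange}

Next, we move the best continuation of one prefix onto another.

\begin{theorem}[Exchange bound]
\label{thm:exchange}
For any two prefixes $u$ and $v$,
\begin{equation}
V(u)-V(v)\ \le\ b(u)-b(v)+\mu\bigl(C(v)\setminus C(u)\bigr).
\label{eq:exchange}
\end{equation}
\end{theorem}

\begin{proof}
Choose $t$ with $R(vt)=V(v)$. By \eqref{eq:identity},
\[
V(u)-V(v)\le R(ut)-R(vt)=b(u)-b(v)+\mu\bigl(E(t)\setminus C(u)\bigr)-\mu\bigl(E(t)\setminus C(v)\bigr).
\]
A point in the first of these two sets but not in the second lies in $C(v)\setminus C(u)$.
\end{proof}

The similar support bound (Theorem~A18) is \eqref{eq:exchange} with the additional nonnegative term $\mu(C(u)\setminus C(v))$ on the right, so it follows.

\subsection{Equivalent Support and Permutation Bounds}
\label{sec:equivalent}

\begin{corollary}[Equivalent support]
\label{cor:equivalent}
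If $C(u)=C(v)$, then
\[
V(u)-V(v)=b(u)-b(v)=B(u)-B(v).
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:exchange} in both directions, and note that $b_0(u)=b_0(v)$.
\end{proof}

Thus, when two prefixes capture the same points, $b(u)\le b(v)$ implies $V(u)\le V(v)$. This is the equivalent support bound (Theorem~A15). Reordering the antecedents of $u$ does not change $C(u)$, which gives the permutation bound (Corollary~A16).

\subsection{Lower Bounds on Antecedent Support}
\label{sec:support}

\begin{corollary}[Support and accurate support]
\label{cor:support}
Every nonempty good prefix $v$ has $c(v)\ge a(v)\ge\lambda$.
\end{corollary}

\begin{proof}
Let $u$ be the parent of $v$, so that $b(v)-b(u)=\lambda+c(v)-a(v)$. Since $V(v)=R^*$, inequality \eqref{eq:exchange} gives $0\le V(u)-V(v)\le a(v)-\lambda$.
\end{proof}

Each rule of an optimal list is the last rule of a good prefix, so Theorems~A10 and~A11 follow.

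\section{Correctness of the Search}
\label{sec:search}

The bounds must also be safe in combination. A good prefix can be skipped in favor of one that ties with it, and the record of the latter can outlive its place in the queue. We state the algorithm (\S\ref{sec:execution}) and then show that an optimum always survives (\S\ref{sec:certificate}).

\subsection{Execution}
\label{sec:execution}

Algorithm~\ref{alg:corels} restates CORELS from Algorithms~A2, A5 and~A6 and Section~A5.5. It maintains the best rule list $d^c$ found so far, its objective $R^c=R(d^c)$, a queue $Q$ and a symmetry-aware map. The map's \emph{key} for a prefix $v$ is either its set of antecedents, as in Algorithm~A6, or the set $C(v)$. With either choice, prefixes with equal keys capture the same points.

To \emph{cut} a prefix $w$ is to remove from $Q$ every prefix that starts with $w$. The implementation does this by deleting a subtree of a trie, and our $Q$ is its logical queue. Its garbage collector cuts $w$ when $b(w)+\lambda\ge R^c$, which step~2 permits because $b\le B$.

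\begin{algorithm}[t]
\caption{CORELS, with an arbitrary search policy.}
\label{alg:corels}
\smallskip
Start with an empty map and any rule list $d^c$. To \emph{evaluate} a prefix $v$ is to set $d^c\gets d(v)$ if $R(d(v))<R^c$. Evaluate and enqueue the empty prefix.

\smallskip
While $Q\neq\emptyset$, remove any $u$ from $Q$ and \emph{expand} it, by doing the following for each child $v$ of $u$. To \emph{skip} $v$ is to go on to the next child.
\begin{enumerate}
\item If $c(v)<\lambda$, or $a(v)<\lambda$, or $b(v)\ge R^c$, skip $v$.
\item Evaluate $v$. Optionally, cut any previously enqueued $w$ with $B(w)+\lambda\ge R^c$.
\item If $B(v)+\lambda\ge R^c$, skip $v$.
\item If the map holds a prefix $w$ under the key of $v$, then skip $v$ if $B(w)\le B(v)$, and cut $w$ otherwise.
\item Store $v$ in the map under its key, and enqueue $v$.
\end{enumerate}
Return $d^c$.
\smallskip
\end{algorithm}

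\subsection{Certificate of Optimality}
\label{sec:certificate}

\begin{theorem}[CORELS is certifiably optimal]
\label{thm:main}
For any data, any antecedents, any $\lambda\ge0$ and any search policy, Algorithm~\ref{alg:corels} terminates and returns a rule list with objective $R^*$. Moreover, whenever the condition of the while loop is tested,
\begin{equation}
\min\Bigl(\{R^c\}\cup\{B(u)+\lambda:u\in Q\}\Bigr)\ \le\ R^*\ \le\ R^c.
\label{eq:certificate}
\end{equation}
\end{theorem}

\begin{proof}
A nonempty prefix is enqueued only during an expansion of its parent. Hence each of the finitely many prefixes is enqueued at most once, and the algorithm terminates. When $Q$ is empty, \eqref{eq:certificate} says that $R^c=R^*$, so it suffices to prove \eqref{eq:certificate}.

We always have $R^c\ge R^*$, and if equality holds there is nothing more to prove. So fix a test of the loop condition at which $R^c>R^*$. Since $R^c$ never increases, this inequality has held throughout, and no evaluated prefix $w$ has $d(w)$ optimal. If such a $w$ is good, then some optimal list is $wt$ with $|t|\ge1$. By Theorem~\ref{thm:points},
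\begin{equation}
B(w)+\lambda\le R^*<R^c\qquad\text{for every evaluated good prefix }w.
\label{eq:good}
\end{equation}

Every enqueued prefix has been evaluated, so by \eqref{eq:good} step~2 has cut no good prefix. Neither has step~4, because a cut there implies $V(v)<V(w)$ by Corollary~\ref{cor:equivalent}. As initial segments of good prefixes are good, no cut has removed a good prefix from $Q$.

Among the good prefixes enqueued so far, which include the empty prefix, choose $u$ with $|C(u)|$ as large as possible. Suppose that $u$ has been expanded. Since $d(u)$ is not optimal, Lemma~\ref{lem:concat} gives a good child $v$ of $u$ with $|C(v)|>|C(u)|$. This child passed step~1, by Corollary~\ref{cor:support} and because $b(v)\le V(v)=R^*$. It was then evaluated, and it passed step~3 by \eqref{eq:good}. So either $v$ was enqueued, or step~4 found a previously enqueued $w$ with $C(w)=C(v)$ and $B(w)\le B(v)$. Such a $w$ is good by Corollary~\ref{cor:equivalent}. Both cases contradict the choice of $u$.

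Therefore $u$ is still in $Q$, and \eqref{eq:good} with $w=u$ gives \eqref{eq:certificate}.
\end{proof}

Thus an empty queue certifies optimality. If execution stops between two expansions, \eqref{eq:certificate} bounds the gap $R^c-R^*$ by quantities that the algorithm has already computed.

\section{Summary and Comparison of Proofs}

Table~\ref{tab:compare} lists the arguments that have been replaced. The largest saving is in the equivalent support bound. Its original proof matches the continuations of two prefixes, treats permuted and non-permuted prefixes separately, and invokes the support bound to exclude continuations that have no match. Here all prefixes share the same continuations, so none of these steps arises.

\begin{table}[t]
\centering\small
\begin{tabular}{p{3.4cm}|p{6.2cm}|p{4.1cm}}
Result & Argument of \citet{corels} & Argument here\\ \hline
Hierarchical, lookahead, equivalent points & Expansions of the loss rule by rule; an auxiliary sum showing that $b+b_0$ is monotone (their Appendix~D) & Sum over classes in \eqref{eq:identity}\\ \hline
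Similar support & Worst-case comparison of analogous lists (their Appendix~C) & Subtract two copies of \eqref{eq:identity} to get \eqref{eq:exchange}\\ \hline
Equivalent support, permutation & Four related lists, two scenarios, restricted families of continuations (their Appendix~B) & \eqref{eq:exchange} with $C(u)=C(v)$\\ \hline
Support, accurate support & Two rule deletion arguments & \eqref{eq:exchange} for a parent and its child\\ \hline
All bounds together & Described with the implementation, without a separate proof & One extremal choice (Theorem~\ref{thm:main})
\end{tabular}
\caption{The original arguments and their replacements.}
\label{tab:compare}
\end{table}

One could instead transfer the dynamic programming treatment of trees to rule lists. That route sets up a recursion over subsets of the data and shows that it computes the optimum over rule lists. It must still justify the support tests and the search itself, because the CORELS map compares prefixes whose subproblems have not yet been solved. The proof above needs no recursion, and its bounds need no induction or case distinction.

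\section{Conclusion}

The optimality of CORELS follows from one identity, two estimates of its last term and one extremal choice. Appendix~\ref{app:rest} proves the remaining structural bounds of \citet{corels}, on which Theorem~\ref{thm:main} does not depend. We have not revisited their counts of prefix evaluations or their experiments, which concern speed and predictive performance. The identity relies on the loss being a sum over points, so objectives that couple different points would need a different argument.

\appendix
\section{Excessive Support, Rejection and Prefix Length}
\label{app:rest}

\begin{proposition}[Upper bound on support]
\label{prop:upper}
Let $d(v)$ be optimal, and let $v$ have parent $u$. Then $\mu(C(v))\le1-\lambda$. If equality holds, then $d(u)$ is also optimal.
\end{proposition}

\begin{proof}
Delete the last rule of $d(v)$ and make its label the default. This saves $\lambda$ and changes predictions only outside $C(v)$. The majority default does at least as well, so
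\[
R^*\le R(d(u))\le R^*-\lambda+1-\mu(C(v)).\qedhere
\]
\end{proof}

Initial segments of $v$ capture no more than $v$ does, so the inequality holds for every nonempty good prefix. This is Theorem~A21. Together with Corollary~\ref{cor:support}, it shows that no optimal list uses an antecedent satisfied by a fraction of the data below $\lambda$ or above $1-\lambda$. Such antecedents can therefore be dropped during rule mining.

\paragraph{Rejection.}
Let $X$ be the set of points that satisfy an antecedent $s$, let $v$ extend $u$ by $s$, and put $U=[N]\setminus C(u)$. The antecedent is rejected if one of
\[
c(v)=\mu(U\cap X),\quad a(v)=\max_q\mu(\{n\in U\cap X:y_n=q\}),\quad 1-\mu(C(v))=\mu(U\setminus X)
\]
is below $\lambda$. In that case $v$ is not good, by Corollary~\ref{cor:support} and Proposition~\ref{prop:upper}. None of the three quantities increases when $U$ shrinks. Hence $s$ is rejected for the same reason after any prefix that contains the antecedents of $u$. This is Theorem~A12.

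\paragraph{Length.}
Let $\lambda>0$. An optimal list with $K$ rules has $K\le M$ and $\lambda K\le R^*\le\min(R^c,1/2)$, since the list with no rules has objective at most $1/2$. If $d^c$ makes no errors, then $R^c=\lambda|d^c|$, so $K\le|d^c|$, with strict inequality unless $d^c$ is optimal. These are Proposition~A3, Theorem~A4 and Corollary~A5.

If a prefix $v$ starts with $u$ and $b(v)<R^c$, then $b(u)+\lambda(|v|-|u|)\le b(v)<R^c$, and so
\[
|v|\le\min\Bigl(|u|+\Bigl\lfloor\frac{R^c-b(u)}{\lambda}\Bigr\rfloor,\ M\Bigr).
\]
This is Theorem~A6 in the form that its authors use to prove Theorem~A7. Its printed statement has a strict inequality, which fails when $v=u$ and $0<R^c-b(u)<\lambda$.

\begin{thebibliography}{99}

\bibitem[Angelino et~al.(2018)]{corels}
E.~Angelino, N.~Larus-Stone, D.~Alabi, M.~Seltzer, and C.~Rudin.
Learning certifiably optimal rule lists for categorical data.
\emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1704.01701.

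\bibitem[Chu and Stuckey(2012)]{chu}
G.~Chu and P.~J. Stuckey.
A generic method for identifying and exploiting dominance relations.
In \emph{Principles and Practice of Constraint Programming}, 2012.

\bibitem[Demirovi\'c et~al.(2022)]{murtree}
E.~Demirovi\'c, A.~Lukina, E.~Hebrard, J.~Chan, J.~Bailey, C.~Leckie, K.~Ramamohanarao, and P.~J. Stuckey.
MurTree: Optimal decision trees via dynamic programming and search.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2007.12652.

\bibitem[Ferry et~al.(2023)]{ferry}
J.~Ferry, G.~Laberge, and U.~A\"{\i}vodji.
Learning hybrid interpretable models: Theory, taxonomy, and methods.
arXiv:2303.04437, 2023.

\bibitem[Hart et~al.(1968)]{hart}
P.~E. Hart, N.~J. Nilsson, and B.~Raphael.
A formal basis for the heuristic determination of minimum cost paths.
\emph{IEEE Transactions on Systems Science and Cybernetics}, 4(2):100--107, 1968.

\bibitem[Hu et~al.(2019)]{hu}
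X.~Hu, C.~Rudin, and M.~Seltzer.
Optimal sparse decision trees.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1904.12847.

\bibitem[Ibaraki(1977)]{ibaraki}
T.~Ibaraki.
The power of dominance relations in branch-and-bound algorithms.
\emph{Journal of the ACM}, 24(2):264--279, 1977.

\bibitem[Kohler and Steiglitz(1974)]{kohler}
W.~H. Kohler and K.~Steiglitz.
Characterization and theoretical comparison of branch-and-bound algorithms for permutation problems.
\emph{Journal of the ACM}, 21(1):140--156, 1974.

\bibitem[Lin et~al.(2020)]{lin}
J.~Lin, C.~Zhong, D.~Hu, C.~Rudin, and M.~Seltzer.
Generalized and scalable optimal sparse decision trees.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2006.08690.

\bibitem[Nijssen and Fromont(2007)]{nijssen}
S.~Nijssen and E.~Fromont.
Mining optimal decision trees from itemset lattices.
In \emph{ACM SIGKDD International Conference on Knowledge Discovery and Data Mining}, 2007.

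\bibitem[Rivest(1987)]{rivest}
R.~L. Rivest.
Learning decision lists.
\emph{Machine Learning}, 2(3):229--246, 1987.

\bibitem[Rudin and Ertekin(2018)]{rudin}
C.~Rudin and \c{S}.~Ertekin.
Learning customized and optimized lists of rules with mathematical programming.
\emph{Mathematical Programming Computation}, 10:659--702, 2018.

\bibitem[Yang et~al.(2017)]{yang}
H.~Yang, C.~Rudin, and M.~Seltzer.
Scalable Bayesian rule lists.
In \emph{International Conference on Machine Learning}, 2017.

\end{thebibliography}

\end{document}
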